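# A short proof of the global convergence of the NGQCGB method for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-GMRES with quasi-conjugate-gradient backtracking (NGQCGB) method of An and Bai solves a nonlinear system $F(x)=0$ by combining inexact Newton steps with a search in a subspace of dimension at most two. We give a short, self-contained proof of its convergence theorem. Suppose that $F$ is continuously differentiable, the forcing terms are bounded away from one, and the method generates an infinite sequence with a limit point at which the Jacobian matrix is invertible. Then this point is a solution, the whole sequence converges to it, and the full inexact Newton step is eventually always taken. The proof passes to the limit in the relations defining the method. It needs no angle estimate, no equality curve and no earlier convergence theorem, and it removes the Lipschitz assumption of the original analysis.

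*MSC:* 65H10

*Keywords:* Systems of nonlinear equations; Inexact Newton method; GMRES; Backtracking; Global convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We are concerned with iterative methods for the nonlinear system

$$F(x)=0. \tag{1}$$

An inexact Newton method [6] solves each Newton equation only up to a prescribed relative residual, the forcing term. For large sparse problems this is commonly done by GMRES [8]. Convergence from a poor initial guess requires a further safeguard, and general theories of such safeguards were developed by Brown and Saad [4] and by Eisenstat and Walker [7].

Bellavia and Morini [2] proposed to allow only a fixed number of backtracks along the inexact Newton step, and to change to a second strategy if these fail. In the NGQCGB method of An and Bai [1], the second strategy is quasi-conjugate-gradient backtracking (QCGB). Its direction minimizes the linearized residual over the span of the previous step and a projected gradient. The main result of An and Bai [1, Theorem 4.2] concerns an infinite NGQCGB sequence having a limit point $x^*$ with $F'(x^*)$ invertible. It states that the sequence converges to $x^*$, that $F(x^*)=0$, and that backtracking eventually ceases. The forcing terms are assumed to be bounded away from one, and the gradient of $\frac12\|F\|^2$ to be Lipschitz continuous on a level set.

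The only earlier proof known to us is the one in [1]. It rewrites the QCGB search as backtracking along an equality curve, derives a uniform angle bound from [4, Corollary 3.5], and uses this to bound each step by a multiple of the decrease predicted by the linear model. Convergence of the sequence follows. A summation argument based on the Lipschitz assumption is then used to identify the limit. Along the way, seven results of [7], or their proofs, are invoked.

In this paper we prove the same theorem without the Lipschitz assumption and without any of these intermediate results. Two changes make this possible. First, we show that $F(x^*)=0$ *before* showing that the sequence converges. The obvious bound of the step by a multiple of $\|F(x_k)\|$ is then sufficient, so the predicted decrease need not be estimated. Second, we take limits in the minimization property of the QCGB direction itself, which makes an angle bound unnecessary.

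The general techniques are classical. The analysis of a linesearch along a convergent subsequence, and the capture of the iterates near an isolated solution, can be found in Bertsekas [3, Section 1.2]. The order in which we prove the three assertions is familiar from other safeguarded Newton methods, for example [5]. The acceptance of the full step is the standard calculation behind [7, Lemma 5.1]. The idea that the projected gradient inherits descent from the inexact Newton step goes back to [4], and our Lemma 3.1 is an elementary form of it. Our contribution is the resulting direct proof for the NGQCGB method, which uses only linear algebra, the Bolzano–Weierstrass theorem and the mean value inequality.

Section 2 fixes the notation and recalls the method. The convergence theorem is proved in Section 3. Section 4 treats restarting and preconditioning, and Section 5 concludes.

## 2. Preliminaries

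We write $\|\cdot\|$ for the Euclidean vector norm and the induced matrix norm, and $N_\delta(x)$ for the closed ball of radius $\delta$ about $x$. A limit point of a sequence is the limit of one of its subsequences. The merit function and its gradient are

$$f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=F'(x)^TF(x).$$

The values of $F$, $F'$, $g$ at $x_k$ are denoted by $F_k$, $J_k$, $g_k$, and those at $x^*$ by $F_*$, $J_*$, $g_*$. We will repeatedly use the identity

$$\|F(x)+F'(x)v\|^2=\|F(x)\|^2+2g(x)^Tv+\|F'(x)v\|^2. \tag{2}$$

As in the convergence theorem of [1], the stopping tolerance of the method is set to zero.

**Method 2.1** (The NGQCGB method [1]).

1. Choose $x_0\in\mathbb R^n$, $\eta_{\max}\in[0,1)$, $0<\alpha<\beta<1$, $0<\theta_l<\theta_u<1$ and an integer $N_b\ge0$. Put $\Delta_{-1}=0$.

2. For $k=0,1,2,\dots$, as long as $F_k\ne0$, do:

   2.1. Choose $\bar\eta_k\in[0,\eta_{\max}]$. By GMRES with zero initial guess, obtain a Krylov subspace $\mathcal K_k$ and $\bar s_k\in\mathcal K_k$ with

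   $$\|F_k+J_k\bar s_k\|\le\bar\eta_k\|F_k\|. \tag{3}$$

   2.2. (*Newton step.*) Starting from $t_k=1$, and multiplying $t_k$ at most $N_b$ times by a factor in $[\theta_l,\theta_u]$, try to satisfy

   $$\|F(x_k+t_k\bar s_k)\|\le[1-\alpha t_k(1-\bar\eta_k)]\,\|F_k\|. \tag{4}$$

   On success, put $\Delta_k=t_k\bar s_k$ and go to step 2.4.

   2.3. (*QCGB step.*) Let $\tilde g_k$ be the orthogonal projection of $g_k$ onto $\mathcal K_k$, and let $\Omega_k=\operatorname{span}\{\tilde g_k,\Delta_{k-1}\}$. Find $d_k\in\Omega_k$ such that

   $$\|F_k+J_kd_k\|\le\|F_k+J_kv\|\qquad\text{for all }v\in\Omega_k. \tag{5}$$

   Starting again from $t_k=1$, multiply $t_k$ by factors in $[\theta_l,\theta_u]$ until

   $$f(x_k+t_kd_k)-f(x_k)\le\alpha t_k\,g_k^Td_k,\qquad g(x_k+t_kd_k)^Td_k\ge\beta\,g_k^Td_k. \tag{6}$$

   Put $\Delta_k=t_kd_k$.

   2.4. Put $x_{k+1}=x_k+\Delta_k$.

This is [1, Method 3.1] with the step length $t_k\in(0,1]$ made explicit. The quantity $\eta_k$ in its backtracking loop is $1-t_k(1-\bar\eta_k)$; see [1, (24)]. Condition (5) is the definition [1, (9)] of $d_k$, which the formulas [1, (10) and (12)] evaluate. The inequalities (6) are the Wolfe conditions [9]; they are [1, (14)] with the second inequality divided by $t_k$.

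We remark that *the sequence $\{\|F_k\|\}$ is nonincreasing*. For a Newton step this follows from (4). For a QCGB step, (5) with $v=0$ and (2) give $g_k^Td_k\le0$, and the first inequality in (6) applies.

## 3. Convergence of the NGQCGB method

Besides the continuous differentiability of $F$, we make one assumption.

**A.** Method 2.1 does not break down and generates an infinite sequence $\{x_k\}$, which has a limit point $x^*$ with $F'(x^*)$ invertible.

This is Assumption A3 of [1]. Assumption A2 of [1] is contained in (3), and the Lipschitz assumption A1 is not needed.

Our first lemma replaces a vector by a multiple of the projected gradient, without changing the slope or increasing the length.

**Lemma 3.1.** *Let $\tilde u$ be the orthogonal projection of $u\in\mathbb R^n$ onto a subspace $\mathcal K$, and let $s\in\mathcal K$. Then there is a $p\in\operatorname{span}\{\tilde u\}$ with $\|p\|\le\|s\|$ and $u^Tp=u^Ts$.*

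**Proof.** Let $p$ be the orthogonal projection of $s$ onto $\operatorname{span}\{\tilde u\}$, so that $\|p\|\le\|s\|$. Since $s-p$ lies in $\mathcal K$ and is orthogonal to $\tilde u$, we have $u^T(s-p)=\tilde u^T(s-p)=0$. $\square$

Thus at every QCGB step there is a vector $p_k$ with

$$p_k\in\Omega_k,\qquad g_k^Tp_k=g_k^T\bar s_k,\qquad \|p_k\|\le\|\bar s_k\|. \tag{7}$$

The second lemma records the usual consequences of the invertibility of $J_*$.

**Lemma 3.2.** *If Assumption A holds, there are $M,\delta>0$ such that, whenever $x_k\in N_\delta(x^*)$,*

$$\|x_k-x^*\|\le M\|F_k-F_*\|,$$

*and each of $\bar s_k$, $\Delta_k$ and, at a QCGB step, $d_k$ has norm at most $2M\|F_k\|$.*

**Proof.** Put $M=2\|J_*^{-1}\|$, so that $\|J_*v\|\ge2\|v\|/M$ for all $v$. Choose $\delta$ such that $\|F'(x)-J_*\|\le1/M$ on $N_\delta(x^*)$, and let $x_k$ lie in this ball. By the mean value inequality, $F_k-F_*$ differs from $J_*(x_k-x^*)$ by at most $\|x_k-x^*\|/M$ in norm. This gives the first assertion.

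Likewise $\|J_kv\|\ge\|v\|/M$ for all $v$. For $v=\bar s_k$ and $v=d_k$ we have $\|F_k+J_kv\|\le\|F_k\|$, by (3) and (5), and hence $\|v\|\le M\|J_kv\|\le2M\|F_k\|$. The same bound holds for $\Delta_k$ because $0<t_k\le1$. $\square$

We can now prove the theorem of An and Bai.

**Theorem 3.1.** *Let $F$ be continuously differentiable and let Assumption A hold. Then*

(i) *$F(x^*)=0$;*

(ii) *$x_k\to x^*$ as $k\to\infty$;*

(iii) *$x_{k+1}=x_k+\bar s_k$ for all sufficiently large $k$.*

**Proof.** (i) The whole sequence $\{\|F_k\|\}$ converges to $\|F_*\|$, because it is nonincreasing and $x^*$ is a limit point. Choose a subsequence along which $x_k\to x^*$ and the steps $\Delta_k$ are either all Newton steps or all QCGB steps. In this part of the proof, limits are taken along that subsequence.

For Newton steps we have $t_k\ge\theta_l^{N_b}$, so (4) gives in the limit

$$\|F_*\|\le\big[1-\alpha\theta_l^{N_b}(1-\eta_{\max})\big]\|F_*\|.$$

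Hence $F_*=0$.

For QCGB steps, Lemma 3.2 and (7) show that $\bar s_k$, $d_k$ and $p_k$ are bounded along the subsequence. After refining it, we may assume that

$$(\bar s_k,d_k,p_k,t_k)\to(s,d,p,t),\qquad t\in[0,1].$$

Since $f(x_{k+1})-f(x_k)\to0$ and $g$ is continuous, the inequalities (6) become

$$0\le\alpha t\,g_*^Td,\qquad g(x^*+td)^Td\ge\beta\,g_*^Td.$$

Therefore $g_*^Td\ge0$. This follows from the first inequality if $t>0$, and from the second if $t=0$, as $\beta<1$. Now (2), followed by the limit of (5) with $v=\tau p_k$, gives

$$\|F_*\|\le\|F_*+J_*d\|\le\|F_*+\tau J_*p\|\qquad\text{for every }\tau\in\mathbb R.$$

So $\tau=0$ minimizes $\|F_*+\tau J_*p\|^2$, and differentiation yields $g_*^Tp=0$. By (7), $g_*^Ts=0$ as well. Finally (2), followed by the limit of (3), gives

$$\|F_*\|\le\|F_*+J_*s\|\le\eta_{\max}\|F_*\|.$$

Hence $F_*=0$ in this case too.

(ii) By (i), $\|F_k\|$ decreases to zero. Whenever $x_k\in N_\delta(x^*)$, Lemma 3.2 gives

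$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|\Delta_k\|\le3M\|F_k\|. \tag{8}$$

Choose $k_0$ with $x_{k_0}\in N_\delta(x^*)$ and $3M\|F_{k_0}\|\le\delta$. By (8) and induction, $x_k\in N_\delta(x^*)$ for all $k\ge k_0$. Thus (8) holds for all these $k$, and $x_k\to x^*$.

(iii) By (ii) and Lemma 3.2, $\|\bar s_k\|\le2M\|F_k\|$ for large $k$, so $\bar s_k\to0$. The continuity of $F'$ at $x^*$ implies that

$$\omega_k:=\max_{0\le\tau\le1}\|F'(x_k+\tau\bar s_k)-J_k\|\to0.$$

For large $k$ we therefore have $2M\omega_k<(1-\alpha)(1-\eta_{\max})\le(1-\alpha)(1-\bar\eta_k)$. The mean value inequality, (3) and $F_k\neq0$ then give

$$\|F(x_k+\bar s_k)\|\le\|F_k+J_k\bar s_k\|+\omega_k\|\bar s_k\|\le(\bar\eta_k+2M\omega_k)\|F_k\|<[1-\alpha(1-\bar\eta_k)]\,\|F_k\|.$$

So the first trial $t_k=1$ in step 2.2 is accepted. $\square$

Theorem 3.1 contains both Theorem 4.1 and Theorem 4.2 of [1]. As there, the absence of breakdown is a hypothesis.

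## 4. Restarting and preconditioning

An and Bai [1, Section 5], following [2], also outline variants of the method with restarting and with preconditioning. The proof above uses $\mathcal K_k$ and $\tilde g_k$ only through (7), so it adapts readily. Throughout this section, (3) and Assumption A are supposed to hold for the variant in question.

### 4.1. Restarting

After a restart, $\mathcal K_k$ is taken to be the span of the last Krylov subspace and the initial guess of the last GMRES cycle. This subspace contains $\bar s_k$. Since Lemma 3.1 holds for an arbitrary subspace, (7) and Theorem 3.1 remain valid.

### 4.2. Preconditioning

With a nonsingular right preconditioner $P_k$, we have $\bar s_k=P_kz_k$, where $z_k$ lies in the range of a matrix $V_k$ with orthonormal columns. If $\tilde g_k$ is the orthogonal projection of $g_k$ onto the range of $P_kV_k$, then (7) and Theorem 3.1 again hold without change.

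One may instead use $\tilde g_k=(P_kV_k)(P_kV_k)^Tg_k$, which is in general not an orthogonal projection. The theorem holds for this choice provided that $\|P_k\|\,\|P_k^{-1}\|\le C$ for a constant $C$. Indeed, Lemma 3.1 with $u=P_k^Tg_k$ and $s=z_k$ gives a multiple $q_k$ of $V_kV_k^TP_k^Tg_k$ such that

$$\|q_k\|\le\|z_k\|,\qquad g_k^TP_kq_k=g_k^T\bar s_k.$$

Then $p_k=P_kq_k$ is a multiple of $\tilde g_k$ and satisfies (7), with the last inequality replaced by $\|p_k\|\le C\|\bar s_k\|$. That inequality was used only to show that $p_k$ is bounded along a subsequence, so the proof is unaffected.

## 5. Conclusions

For continuously differentiable $F$, we have shown directly that an infinite NGQCGB sequence, with forcing terms bounded away from one and with a limit point at which the Jacobian matrix is invertible, converges to a solution of (1) and eventually takes full inexact Newton steps. One passage to the limit shows that the limit point is a solution, and the other two assertions then follow from elementary local bounds. The equality curve, the angle estimate, the general theory of [7] and the Lipschitz assumption are not required.
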